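# Fractional Hypertree Decompositions: The Price of Growing Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a hypergraph of size $n$ in which distinct edges share at most $i$ vertices. For fixed $k$, Fischl, Gottlob, and Pichler showed that $\mathit{ghw}(H)\le k$ can be checked in time $2^{O(i)}n^{O(1)}$, which is polynomial even for $i=O(\log n)$. Checking $\mathit{fhw}(H)\le k$ is known to be tractable for constant $i$. We ask what happens to the fractional problem when $i$ grows.

For every fixed rational $k>3$, we prove that checking $\mathit{fhw}(H)\le k$ is NP-complete for $i=O(\log n)$, and even when $i$ is of the order of the $(\lceil k\rceil-3)$-times iterated logarithm of $n$. Nevertheless, the problem is fixed-parameter tractable in $i$. Our algorithm depends on $i$ through a tower of $\lceil k\rceil-2$ exponentials, and this height is optimal under the Exponential Time Hypothesis. For $k\le3$, logarithmic intersections allow quasi-polynomial time. Finally, for bounded width, $\mathit{fhw}(H)$ can be approximated within additive error $\epsilon$ in time $2^{O(i/\epsilon)}n^{O(1)}$.

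## 1 Introduction and Background

**Research Challenges Tackled.** Generalized and fractional hypertree decompositions (GHDs and FHDs) give rise to the width measures $\mathit{ghw}$ and $\mathit{fhw}$. For a fixed rational $k\ge 1$, we study the following problem. Its counterpart Check(GHD, $k$) is defined analogously.

> Check(FHD, $k$)
> **input:** a hypergraph $H$;
> **output:** an FHD of $H$ of width at most $k$, or "no" if there is none.

Fischl, Gottlob, and Pichler [7] proved that both problems are NP-complete for $k=2$. They also proposed a remedy: restrict the *intersection width* $\mathit{iwidth}(H)$, the largest number of vertices shared by two distinct edges. A class of hypergraphs has the *BIP* if its intersection width is bounded by a constant. It has the *LogBIP* if the bound is $O(\log n)$, where $n$ is the size of the hypergraph.

Check(GHD, $k$) is tractable under the LogBIP [7]. For FHDs, tractability was later established under the BIP [9], and then under bounded multi-intersections [10]. Thus the two problems behave alike under constant bounds, and one might expect the logarithmic case to follow.

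> **Research Challenge 1:** How fast may the intersections grow before Check(FHD, $k$) becomes intractable?

The result for GHDs comes from a running time of $2^{O(i)}n^{O(1)}$ for intersection width $i$. In the bounds of [9, 10] for FHDs, $i$ enters the exponent of $n$.

> **Research Challenge 2:** Can Check(FHD, $k$) be solved in time $f(i)\cdot n^{O(1)}$? If so, how fast must $f$ grow?

We also consider the problem $K$-Bounded-FHW-Optimization of [7]. Given $H$, the task is to find an FHD of minimum width if $\mathit{fhw}(H)\le K$, and to report $\mathit{fhw}(H)>K$ otherwise. Under the BIP it has a polynomial-time approximation scheme (PTAS), which guesses $\Theta(i/\epsilon)$ vertices per bag [7].

> **Research Challenge 3:** Is there still a PTAS when the intersections grow? Is approximation necessary at all?

**Background and Applications.** An FHD of bounded width allows conjunctive queries and constraint satisfaction problems to be solved in polynomial time [11]. Instances from applications typically have small intersections [6].

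For fixed width and arbitrary intersections, Marx [16] gave a cubic approximation of $\mathit{fhw}$, which was improved by Korchemna et al. [13]. Approximation algorithms that exploit small intersections appear in [13, 14]. Lanzinger, Razgon, and Unterberger [15] showed that exact checking is fixed-parameter tractable in width, rank, and degree combined. Their setting is incomparable to ours, since we fix the width but bound neither rank nor degree. Earlier ideas used in our proofs are credited where they occur.

**Main Results.** Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Let $\log^{(j)}$ be the $j$-fold iterate of $\log x:=\max\{1,\log_2x\}$. Throughout, $k$ and $K$ are fixed rationals, and all hidden constants, *including exponents of $n$*, may depend on them.

Our first result separates FHDs from GHDs.

> **Main Result 1:** For every rational $k>3$, deciding $\mathit{fhw}(H)\le k$ is NP-complete on a class with the LogBIP. This holds even for intersection width $O(\log^{(\lceil k\rceil-3)}n)$.

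For instance, $\mathit{fhw}(H)\le 6$ is NP-complete for intersections of size $O(\log\log\log n)$. The next result explains the iterated logarithm.

> **Main Result 2:** Let $k>3$ be rational and $h=\lceil k\rceil-2$. Check(FHD, $k$) can be solved in time $\exp_h(O(i^2\log i))\cdot n^{O(1)}$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $\exp_h(o(i))\cdot n^{O(1)}$. For $k\le3$, time $2^{O(i^4\log i)}n^{O(1)}$ suffices.

So, under the ETH, each unit of width beyond 3 costs exactly one more exponential. Unless all of NP is solvable in quasi-polynomial time, the condition $k>3$ for NP-hardness under the LogBIP is sharp. For intersection width $O(\log^*n)$, the problem is tractable for every fixed $k$.

The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 shows that the tower disappears once a small error is allowed.

> **Main Result 3:** For fixed $K$, the problem $K$-Bounded-FHW-Optimization can be approximated within additive error $\epsilon\in(0,1]$ in time $2^{O(i/\epsilon)}n^{O(1)}$. In particular, it has a PTAS under the LogBIP. Under the BIP, the exact problem is tractable for $K<3$. For $K\ge3$, it is NP-hard even for intersection width 1.

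## 2 Preliminaries

### 2.1 Hypergraphs

A hypergraph $H$ has a non-empty vertex set $V(H)$ and a set $E(H)$ of non-empty edges whose union is $V(H)$. Its *rank* is its largest edge size. We write $n$ for the size of $H$ and put $i=\max\{2,\mathit{iwidth}(H)\}$.

Two vertices are *adjacent* if some edge contains both. Paths and cliques refer to the graph so defined. For $S\subseteq V(H)$, an *$[S]$-component* is the vertex set of a connected component of this graph after deleting $S$. By $N(C)$ we denote the set of vertices outside $C$ that have a neighbour in $C$. The *trace* of an edge $e$ on a set $B$ is $e\cap B$.

### 2.2 Fractional Edge Covers

A *fractional edge cover* of $B\subseteq V(H)$ is a function $\gamma\colon E(H)\to\mathbb R_{\ge0}$ with $\sum_{e\ni v}\gamma(e)\ge1$ for all $v\in B$. Its minimum possible total weight is $\rho^*(B)$, and $\rho^*(H)$ stands for $\rho^*(V(H))$. The function $\rho^*$ is monotone and computable in polynomial time.

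A *fractional independent set* gives non-negative weights to the vertices so that every edge has total weight at most 1. By linear programming duality, $\rho^*(B)$ is the largest weight that a fractional independent set can put on $B$.

### 2.3 Decompositions

A *tree decomposition* (TD) of $H$ is a tree $T$ with a bag $B_u\subseteq V(H)$ at each node $u$. Every edge must be contained in a bag, and the nodes whose bags contain a given vertex must form a subtree. By the *width* of a TD we always mean $\max_u\rho^*(B_u)$. The minimum width is $\mathit{fhw}(H)$.

An FHD is a TD with a fractional edge cover for each bag, so it suffices to compute TDs. Using integral covers instead gives GHDs and $\mathit{ghw}$.

An *adhesion set* is a set $B_u\cap B_{u'}$ for adjacent nodes $u,u'$. For each edge $e$, we fix a node $u_e$ with $e\subseteq B_{u_e}$. The following facts are standard.

- **(T1)** Every clique is contained in a bag.
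- **(T2)** Let $uu'$ be an edge of $T$ and $S=B_u\cap B_{u'}$. A vertex outside $S$ occurs on only one side of $uu'$. Two such vertices from different sides lie in different $[S]$-components.
- **(T3)** Along the path from any node to $u_e$, the trace of $e$ on the bags can only grow.

## 3 NP-Hardness

This section proves the following theorem.

**Theorem 3.1.** *Let $k>3$ be rational and $h=\lceil k\rceil-2$.*

1. *For some constant $c$, deciding $\mathit{fhw}(H)\le k$ is NP-complete on hypergraphs with $\mathit{iwidth}(H)\le c\log^{(h-1)}n$.*
2. *Under the ETH, no algorithm decides $\mathit{fhw}(H)\le k$ in time $\exp_h(o(i))\cdot n^{O(1)}$.*

Our starting point is Example 5.1 of [7]. An edge with $x$ vertices, each joined to one extra vertex by a binary edge, has fractional cover number $2-1/x$. Thus $\rho^*$ records the size of a large trace as a small discount.

We will see that $i$ vertices can produce an excess of only $2^{-\Omega(i)}$ over a given budget. Whether a discount cancels this excess is then a question about a trace of size $2^{\Omega(i)}$. That trace can in turn produce a much smaller excess, and so on.

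**The source problem.** We reduce from Balanced Vertex Cover. An instance is a bipartite graph $F$ with sides $A,A'$ and an integer $s$ with $1\le s<|A|=|A'|$. The question is whether $F$ has a vertex cover with at most $s$ vertices on each side.

This problem is NP-hard. Indeed, it is NP-complete to decide whether a bipartite graph contains $K_{b,b}$ for a given $b\ge1$ [8, Problem GT24]. Add isolated vertices until both sides have size $r>b$, take the bipartite complement, and put $s=r-b$. By increasing $r$, we may assume that $s$ exceeds any given constant.

**Problem reduction.** Let $h\ge2$. Let $G_0,\dots,G_{h-2}$ be hypergraphs on pairwise disjoint new vertex sets $V_0,\dots,V_{h-2}$, where $V_0$ is a clique of $G_0$. Put $Q=V_0\cup\dots\cup V_{h-2}$. The hypergraph $H$ has vertex set $Q\cup A\cup A'$ and three kinds of edges:

- the $h$ *long* edges $V_1,\dots,V_{h-2},A,A'$;
- the edges of $F$;
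- the *mixed* edges $g_0\cup\dots\cup g_{h-2}\cup\{a\}$, for all $g_j\in E(G_j)$ and $a\in A\cup A'$.

Define
$$\rho_j=\rho^*(G_j),\qquad \delta=1-\sum_{j=1}^{h-2}\frac1{\rho_j},\qquad \varphi(x)=h+\rho_0\Big(\delta-\frac1x\Big).$$

**Lemma 3.2.** *Suppose that $\rho_0\le s$, that $\rho_0\le\rho_j$ for all $j$, and that $\delta\ge1/(s+1)$. If $(F,s)$ is a yes-instance, then $\mathit{fhw}(H)\le\varphi(s)$. Otherwise, $\mathit{fhw}(H)\ge\varphi(s+1)$.*

*Proof.* **Yes-instances.** Choose $Z\subseteq A$ and $Z'\subseteq A'$, each of size exactly $s$, such that $Z\cup Z'$ is a vertex cover. The two bags $Q\cup Z\cup A'$ and $Q\cup A\cup Z'$ form a TD. By symmetry, it suffices to cover the first.

Let $\gamma_j$ be an optimal fractional edge cover of $G_j$. For $a\in Z$, give the mixed edge $g_0\cup\dots\cup g_{h-2}\cup\{a\}$ the weight
$$\frac{\gamma_0(g_0)}{s}\prod_{j=1}^{h-2}\frac{\gamma_j(g_j)}{\rho_j}.$$
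These weights sum to $\rho_0$. Each vertex of $V_0$ receives at least 1, each vertex of $V_j$ at least $\rho_0/\rho_j$, and each vertex of $Z$ exactly $\rho_0/s$.

Now put weight $1-\rho_0/\rho_j$ on each long edge $V_j$, weight $1-\rho_0/s$ on $A$, and weight 1 on $A'$. The result is a cover of total weight $\varphi(s)$.

**No-instances.** Consider any TD of $H$.

*Claim A. Some bag contains $Q$ and more than $s$ vertices from each of $A$ and $A'$.*

*Proof of Claim A.* We use the two-clique argument familiar from [1]. The sets $Q\cup A$ and $Q\cup A'$ are cliques, so they lie in bags $B_u$ and $B_{u'}$. All bags on the path from $u$ to $u'$ contain $Q$.

Suppose the claim fails. Then $|B_{u'}\cap A|\le s$. Let $x$ be the last node on the path with $|B_x\cap A|>s$, and let $x'$ be the next node. Both $Z=B_{x'}\cap A$ and $Z'=B_x\cap A'$ have size at most $s$.

The vertices of $A\setminus Z$ occur only on the side of $x$, and those of $A'\setminus Z'$ only on the side of $x'$. By (T2), no edge joins these two sets. Hence $Z\cup Z'$ is a vertex cover of $F$, a contradiction. ◇

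In a bag given by Claim A, choose $s+1$ vertices from each of $A$ and $A'$, and give each weight $1/(s+1)$. Let $y_j$ be an optimal fractional independent set of $G_j$. Use the weights $y_j/\rho_j$ on $V_j$ for $j\ge1$, and $(\delta-\frac1{s+1})\,y_0$ on $V_0$. All other vertices get weight 0.

Every long edge has weight 1, and every edge of $F$ has weight at most $2/(s+1)\le1$. A mixed edge has weight at most
$$\Big(\delta-\frac1{s+1}\Big)+\sum_{j=1}^{h-2}\frac1{\rho_j}+\frac1{s+1}=1.$$
So we have a fractional independent set, and it puts weight $\varphi(s+1)$ on the bag. ∎

**Two gadgets.** We must choose the $G_j$ so that $\varphi(s)\le k<\varphi(s+1)$, although $k$ is fixed and $s$ is part of the input. The possible values of fractional covering numbers were studied by Chung et al. [4]. Here we need to realize prescribed values with few vertices or with small edges.

**Lemma 3.3.** *Fix $\kappa\in(1,2]$. Given positive integers $p,q$ with $\kappa\le p/q\le3$, one can construct in time polynomial in $p$ a hypergraph $G$ with $\rho^*(G)=p/q$ whose vertex set is a clique of size $O(\log p)$.*

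*Proof.* Fix an integer $c\ge6$ with $c(1-1/\kappa)\ge2$. After multiplying $p$ and $q$ by $c$, we have $p\ge c$. Let $\ell\ge0$ be the largest integer with $c(2^{\ell+1}-1)\le p$. The difference between the two sides is less than $c2^{\ell+1}$. Hence we can write
$$p=\sum_{j=0}^{\ell}n_j2^j\quad\text{with integers } c\le n_j\le3c.$$

Create $n_j$ vertices of *mass* $2^j$ for each $j$. The edges of $G$ are all non-empty sets of total mass at most $q$. There are $O(\log p)$ vertices and thus polynomially many edges. Every mass is at most $p/c\le q/2$, so the vertices form a clique. Dividing the masses by $q$ gives a fractional independent set, so $\rho^*(G)\ge p/q$.

For the converse, put $\theta=q/p$. We construct a random edge that contains each vertex with probability $\theta$. Its distribution, divided by $\theta$, is then a cover of weight $p/q$.

Start with $r_{\ell+1}=0$ and process $j=\ell,\dots,0$. Put $x_j=\theta n_j+2r_{j+1}$. Round $x_j$ randomly to $z_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ with conditional expectation $x_j$, and put $r_j=x_j-z_j$. Then $|r_j|<1$ and $\mathbb E[r_j]=0$.

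The choice of $c$ gives $2\le\theta n_j\le n_j-2$, so $0\le z_j\le n_j$. Select $z_j$ of the vertices of mass $2^j$ uniformly at random. Since $\mathbb E[z_j]=\theta n_j$, each vertex is selected with probability $\theta$. The selected mass telescopes to $\sum_j2^jz_j=q-r_0$. It is an integer and $|r_0|<1$, so it equals $q$. Thus the selected set is always an edge. ∎

**Lemma 3.4.** *Let $\ell\ge3$ be an integer, and let $\rho\ge\ell^2$ be an integer multiple of $2^{-\ell}$. One can construct in time polynomial in $\rho$ a hypergraph $G$ of rank at most 3 with $\rho^*(G)=\rho$.*

*Proof.* Let $\Delta_t$ have vertices $a_j,b_j,c_j$ and edges $\{a_j,b_j\}$, $\{a_j,c_j\}$, $\{b_j,c_j,a_{j+1}\}$ for $1\le j\le t$. The vertex $a_{t+1}$ is omitted from the last edge.

Giving these three edges the weights $2^{-j}$, $2^{-j}$, and $1-2^{-j}$ covers every vertex exactly once. Dually, give $b_j$ and $c_j$ weight $2^{-(t+1-j)}$ and give $a_j$ weight $1-2^{-(t+1-j)}$. Then every edge has weight exactly 1. The two totals agree, so $\rho^*(\Delta_t)=t+1-2^{-t}$.

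Write $\lceil\rho\rceil-\rho=\sum_{t\in J}2^{-t}$ with $J\subseteq\{1,\dots,\ell\}$. We have $\sum_{t\in J}(t+1)\le\ell(\ell+3)/2\le\rho$. Let $G$ be the disjoint union of the $\Delta_t$ for $t\in J$ and of $\lceil\rho\rceil-\sum_{t\in J}(t+1)$ singleton edges. ∎

**Example 3.5.** For $k=4$ we have $h=2$, and only $G_0$ is needed. For $s\ge3$, Lemma 3.3 provides $\rho_0=2s/(s-1)$ with $O(\log s)$ vertices. Then $\varphi(s)=4$ and $\varphi(s+1)=4+2/(s^2-1)$. ◇

*Proof of Theorem 3.1.* For membership in NP, guess a TD with at most $|V(H)|$ nodes and evaluate $\rho^*$ on its bags.

For hardness, let $\kappa=k-h\in(1,2]$. Put $s_{h-2}=s$ and, for $j=h-2,\dots,1$,
$$\ell_j=2\lceil\log_2(s_j+1)\rceil,\qquad s_{j-1}=\ell_j^2.$$
For sufficiently large $s$ we have $s_0\ge3$ and $s_j\ge2(s_{j-1}+1)$ for all $j\ge1$. Since $\log s_{j-1}=O(\log\log s_j)$, we also have $\log s_0=O(\log^{(h-1)}s)$.

Obtain $G_0$ from Lemma 3.3 with $\rho_0=\kappa s_0/(s_0-1)$, which lies in $[\kappa,3]$. We choose the remaining $\rho_j$ so that the numbers $\eta_0=1/s_0$ and $\eta_j=\eta_{j-1}-1/\rho_j$ satisfy
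$$\frac1{s_j+1}<\eta_j\le\frac1{s_j}.\tag{1}$$

Condition (1) holds for $j=0$. Assume it for $j-1$, and put $\alpha=\eta_{j-1}-1/s_j$ and $\beta=\eta_{j-1}-1/(s_j+1)$. Then
$$\frac1{2(s_{j-1}+1)}<\alpha<\beta<\frac1{s_{j-1}}.$$
Condition (1) for $j$ says that $\rho_j\in(1/\beta,1/\alpha]$. This interval has length at least $\beta-\alpha\ge2^{-\ell_j}$, so we can take $\rho_j$ to be a multiple of $2^{-\ell_j}$. Moreover, $\ell_j^2=s_{j-1}<\rho_j<2(s_{j-1}+1)$. Hence Lemma 3.4 supplies $G_j$.

We now have $\delta=1-1/s_0+\eta_{h-2}\ge2/3$. Also $\rho_0\le3\le s$, and $\rho_j\ge3$ for $j\ge1$. So Lemma 3.2 applies, with
$$\varphi(x)=k+\rho_0\Big(\eta_{h-2}-\frac1x\Big).$$
By (1), $\varphi(s)\le k<\varphi(s+1)$. Therefore $\mathit{fhw}(H)\le k$ if and only if $(F,s)$ is a yes-instance.

The construction takes polynomial time because $h$ is fixed. The long edges are pairwise disjoint, and every other edge has at most $|V_0|+3(h-2)+1$ vertices. Thus $\mathit{iwidth}(H)=O(\log s_0)=O(\log^{(h-1)}n)$. This proves part 1.

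On these instances, an algorithm as in part 2 would run in time
$$\exp_h\big(o(\log^{(h-1)}n)\big)\cdot n^{O(1)}=2^{n^{o(1)}}.$$
By part 1, 3SAT instances of length $L$ could then be solved in time $2^{L^{o(1)}}$, contrary to the ETH [12]. ∎

## 4 Fixed-Parameter Computation of FHDs

We now match the height of the tower.

**Theorem 4.1.** *Let $k\ge1$ be rational. For $k\le3$, Check(FHD, $k$) can be solved in time $2^{O(i^4\log i)}n^{O(1)}$. For $k>3$, it can be solved in time $\exp_{\lceil k\rceil-2}(O(i^2\log i))\cdot n^{O(1)}$.*

There are three obstacles. First, large traces have too many possible values, so we determine when they can be completed to whole edges without exceeding width $k$. Second, even guessing $i$ vertices of a bag would put $i$ into the exponent of $n$. We avoid this by a normal form. Third, trying all traces that are too small to be completed would cost one exponential too many. We avoid this by recovering such traces from neighbourhoods of components.

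**Large Traces.** For $B\subseteq V(H)$ and an integer $t$, define
$$L_t(B)=\{e\in E(H): |e\cap B|>t\},$$
$$\mathit{sat}_t(B)=B\cup\bigcup L_t(B),\qquad R_t(B)=B\setminus\bigcup L_t(B).$$
We call $B$ *$t$-closed* if $\mathit{sat}_t(B)=B$. A TD is $t$-closed if all its bags are. Intersections of $t$-closed sets are $t$-closed.

The next lemma uses the averaging argument of [7, Lemma 6.4].

**Lemma 4.2.** *Let $w\ge1$, $\rho^*(B)\le w$, and $t\ge2wi$. Then $|L_t(B)|<2w$ and $|R_t(B)|\le wt$. Moreover,*
$$\rho^*(\mathit{sat}_t(B))\le|L_t(B)|+\rho^*(R_t(B))<w+\frac{2w^2i}{t}.$$

*Proof.* Write $L=L_t(B)$ and $R=R_t(B)$, and let $\gamma$ be an optimal cover of $B$. For $e\in L$, summing the covering constraints over $e\cap B$ gives $|e\cap B|\le\gamma(e)|e\cap B|+wi$. Hence $\gamma(e)>1-wi/t\ge1/2$, and so $|L|<2w$.

Every edge has at most $t$ vertices in $R$, so $|R|\le wt$.

The edges of $L$ miss $R$, so $\rho^*(R)\le w-|L|(1-wi/t)$. With $|L|<2w$, this gives the strict inequality. Finally, a cover of $R$ together with weight 1 on each edge of $L$ covers $\mathit{sat}_t(B)$. ∎

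For an exact algorithm we must remove the error term. Write $k=p/q$ with positive integers $p,q$, and put
$$h=\max\{1,\lceil k\rceil-2\},\qquad t_0=\lceil2k^2q\,i(i+1)\rceil,\qquad t_{j+1}=t_0\cdot\lceil kt_j\rceil!\,.$$

**Lemma 4.3.** *Let $\rho^*(B)\le k$.*

1. *We have $\rho^*(\mathit{sat}_{t_h}(B))\le k$.*
2. *If $|L_{t_{h-1}}(B)|\ge2$, then even $\rho^*(\mathit{sat}_{t_{h-1}}(B))\le k$.*

*Proof.* Write $L^j=L_{t_j}(B)$ and $R^j=R_{t_j}(B)$, so that $L^0\supseteq L^1\supseteq\cdots$. Call $j$ *good* if $|L^j|+\rho^*(R^j)\le k$. If $j$ is good, then $\rho^*(\mathit{sat}_t(B))\le k$ for all $t\ge t_j$. We use the fact that a fraction with denominator $d$ which exceeds $k$ does so by at least $1/(qd)$.

*Claim A. If $|L^0|\ge h+1$, then $0$ is good.*

*Proof of Claim A.* By Lemma 4.2,
$$|L^0|+\rho^*(R^0)<k+\frac1{q(i+1)}.\tag{2}$$
Since $h+1\ge k-1$, it follows that $\rho^*(R^0)<1+1/(i+1)$.

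Suppose that no edge contains $R^0$. Let $X\subseteq R^0$ be a minimal set contained in no edge, so $|X|\ge2$. For distinct $x,y\in X$, the sets $X\setminus\{x\}$ and $X\setminus\{y\}$ lie in distinct edges. Hence $|X|\le i+2$. Every edge misses a vertex of $X$, so
$$\rho^*(X)\ge\frac{|X|}{|X|-1}\ge1+\frac1{i+1},$$
a contradiction. Thus $\rho^*(R^0)\in\{0,1\}$. The left side of (2) is then an integer, and so it is at most $k$. ◇

*Claim B. If $L^j=L^{j+1}$, then $j$ is good.*

*Proof of Claim B.* Here $R^j=R^{j+1}$. Applying Lemma 4.2 with $t_j$ and with $t_{j+1}$ gives
$$|R^j|\le kt_j\qquad\text{and}\qquad |L^j|+\rho^*(R^j)<k+\frac1{q\lceil kt_j\rceil!}.$$
The non-zero entries of an optimal basic cover of $R^j$ solve a non-singular 0/1 system of order at most $|R^j|$. By Cramer's rule, $\rho^*(R^j)$ has denominator at most $|R^j|!$. So the sum cannot exceed $k$. ◇

By Claim A, we may assume $|L^0|\le h$. The chain $L^0\supseteq\dots\supseteq L^{h+1}$ has $h+1$ steps, so one of them is an equality. By Claim B, some $j\le h$ is good. This proves part 1.

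In part 2, the assumption $|L^0|\le h$ forces $h\ge2$. The chain $L^0\supseteq\dots\supseteq L^{h-1}$ has $h-1$ steps and loses at most $h-2$ edges. Hence some $j\le h-2$ is good. ∎

**Lemma 4.4.** *Consider a TD of width at most $w$, and let $t\ge2wi$. Replacing each bag $B_u$ by $\mathit{sat}_t(B_u)$ yields a $2t$-closed TD.*

*Proof.* If $e$ is added at $u$, then by (T3) it is added along the whole path to $u_e$. So connectedness is preserved. An edge of $L_t(B_u)$ lies inside the new bag. Any other edge meets the new bag in at most $t+2wi\le2t$ vertices. ∎

**Normal Form of Closed Decompositions.** An $m$-closed TD is *normal* if every adhesion set $S$ has two distinct $[S]$-components $C,D$ with
$$R_m(S)\subseteq N(C)\cap N(D).$$
This adapts a familiar property of minimal separators (see [2]) to closed bags.

**Lemma 4.5.** *If $H$ has an $m$-closed TD of width at most $w$, then it has a normal one of width at most $w$.*

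*Proof.* Among the $m$-closed TDs of width at most $w$, choose one that minimizes the number of vertex pairs sharing a bag. By contracting edges of the tree $T$, we may assume that no bag is contained in an adjacent bag.

Let $S=B_u\cap B_{u'}$ be an adhesion set and $U=\bigcup L_m(S)$. Since $S$ is $m$-closed, $U\subseteq S$. For each $[S]$-component $C$, put $\widehat C=C\cup N(C)\cup U$.

The set $\widehat C$ is $m$-closed. Indeed, an edge meeting $C$ lies in $C\cup N(C)$. An edge that misses $C$ and has more than $m$ vertices in $\widehat C$ belongs to $L_m(S)$, so it lies in $U$.

Build a new tree with a central node whose bag is $S$. For each $[S]$-component $C$, take a copy of $T$ with bags $B_x\cap\widehat C$, and join its copy of $u$ to the centre. Every edge of $H$ lies in $S$ or in some $\widehat C$, so it is contained in a new bag. A vertex outside $S$ occurs in just one copy. If a vertex of $S$ occurs in a copy, then it occurs at the copy of $u$.

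We therefore obtain an $m$-closed TD whose bags are subsets of old bags. By minimality, all pairs that shared a bag still do.

Choose $c\in B_u\setminus S$ and $d\in B_{u'}\setminus S$. By (T2), they lie in distinct $[S]$-components $C$ and $D$. Every vertex of $S$ still shares a bag with $c$, so $S\subseteq\widehat C$. Likewise, $S\subseteq\widehat D$. Hence $R_m(S)=S\setminus U\subseteq N(C)\cap N(D)$. ∎

**Candidate Bags.** We use two known tools and include short proofs. The first is an observation from [13].

**Lemma 4.6.** *Fix any TD of $H$. Every set $B$ with $\rho^*(B)\le K$ is contained in a union of at most $K$ of its bags.*

*Proof.* Each vertex of $B$ determines a subtree. Pairwise disjoint subtrees belong to pairwise non-adjacent vertices, so there are at most $K$ of them. For subtrees of a tree, the maximum number of pairwise disjoint members equals the minimum number of nodes meeting all members. ∎

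The second tool is a version of the dynamic programs in [2, 9].

**Lemma 4.7.** *There is a polynomial-time algorithm that, given $H$ and a family $\mathcal B$ of vertex sets, either fails or returns a TD whose bags are subsets of members of $\mathcal B$. It succeeds whenever $H$ has a TD with all bags in $\mathcal B$.*

*Proof.* The states are $V(H)$ and all $[B]$-components for $B\in\mathcal B$. Process them by increasing size. Mark a state $C$ if some $B\in\mathcal B$ contains $N(C)$, meets $C$, and has all its $[B]$-components inside $C$ marked.

For a marked $C$, create the root bag $B\cap(C\cup N(C))$. Attach the trees already built for the $[B]$-components inside $C$. By induction, the resulting tree satisfies connectedness, uses only vertices of $C\cup N(C)$, covers all edges meeting $C$, and has $N(C)$ in its root bag. For $C=V(H)$, it is the required TD.

Conversely, take a TD with bags in $\mathcal B$. We show by induction on $|C|$ that every $[B_u]$-component $C$ is marked, for every node $u$. The nodes whose bags meet $C$ form a subtree that avoids $u$. Let $x$ be its node closest to $u$. Each vertex of $N(C)$ occurs at $u$ and in that subtree, so $N(C)\subseteq B_x$. The $[B_x]$-components inside $C$ are smaller than $C$, so $B_x$ marks $C$. Finally, any non-empty bag marks $V(H)$. ∎

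The following proposition underlies all our algorithms.

**Proposition 4.8.** *Fix $K\ge1$. There is an algorithm that takes $H$ and integers $m\ge s\ge2Ki$, runs in time $\min\{2^{O(m)},m^{O(s)}\}\cdot n^{O(1)}$, and either fails or returns a TD of $H$. It returns a TD of width at most $w$ whenever $w\in[1,K]$ satisfies both of the following conditions.*

- *(i) $H$ has an $m$-closed TD of width at most $w$.*
- *(ii) Every $m$-closed set $B$ with $\rho^*(B)\le w$ and $|L_s(B)|\ge2$ satisfies $\rho^*(\mathit{sat}_s(B))\le w$.*

*Proof.* Call a family *small* if it can be listed within the stated time. Taking all unions of a bounded number of members of small families gives a small family. Factors of $2^{O(s)}$, and hence of $2^{O(i)}$, are also harmless.

Assume (i) and (ii). For the analysis, fix a normal $m$-closed TD $(T,(B_u))$ of width at most $w$, as provided by Lemma 4.5. The families constructed below depend only on $H$, $m$, and $s$.

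Marx's algorithm [16] takes polynomial time for fixed $K$ and returns a TD of width $O(K^3)$ whenever $\mathit{fhw}(H)\le K$. We run it, and fail if it produces no such TD within its time bound. Let $\mathcal W$ be the family of unions of at most $K$ bags of its output. By Lemma 4.6, every $B_u$ lies in some $W\in\mathcal W$.

There is a constant $K'$ with $\rho^*(W)\le K'$ for all $W\in\mathcal W$. With $\tau=\lceil2K'i\rceil$, put $L_W=L_\tau(W)$ and $Y_W=R_\tau(W)$. By Lemma 4.2,
$$W\subseteq Y_W\cup\bigcup L_W,\qquad |L_W|=O(1),\qquad |Y_W|=O(i).$$

*Claim A. For a graph $\Gamma$ on at most $n$ vertices, there is a small family that includes every set of size at most $s$ contained in an inclusion-minimal vertex cover of size at most $Km$.*

*Proof of Claim A.* We use two standard methods [3, 5] and run the faster one. Let $\ell=\lfloor Km\rfloor$.

Branching on uncovered edges to depth $\ell$ lists at most $2^\ell$ sets of size at most $\ell$. They include all minimal covers of size at most $\ell$. Listing their subsets gives $2^{O(m)}$ sets.

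Alternatively, let $X$ be the set of vertices of degree greater than $\ell$. Every cover of size at most $\ell$ contains $X$. If such a cover exists, then $|X|\le\ell$ and $\Gamma-X$ has at most $\ell^2$ edges. Each vertex of a minimal such cover has a neighbour outside the cover, and hence outside $X$. So it belongs to $X$ or to an edge of $\Gamma-X$. This leaves at most $\ell+2\ell^2$ vertices, which have $m^{O(s)}$ subsets of size at most $s$. ◇

*Claim B. There is a small family $\mathcal S$ that includes, for every adhesion set $S$, all subsets of $R_m(S)$ of size at most $s$.*

*Proof of Claim B.* Put $U=\bigcup L_m(S)\subseteq S$ and $S'=R_m(S)=S\setminus U$. By Lemma 4.2, $U$ is a union of fewer than $2K$ edges and $|S'|\le Km$.

Let $C,D$ be the components given by normality. Choose $c\in C$, $d\in D$, and $W\in\mathcal W$ with $S\subseteq W$. Put $W^+=W\cup\{c,d\}$ and
$$P=\Big(\{d\}\cup(Y_W\cap D)\cup\bigcup\{g\cap W: g\in L_W,\ g\cap D\neq\emptyset\}\Big)\setminus U.$$
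An edge meeting $D$ lies in $D\cup S$. Therefore
$$W^+\cap D\subseteq P\subseteq D\cup S.\tag{3}$$

Let $\Gamma$ be the bipartite graph with sides $P$ and $P'=W^+\setminus(U\cup P)$, in which $x\in P$ and $y\in P'$ are joined if $H$ has an $x$–$y$ path with no inner vertex in $W^+$. We show that $S'$ is a minimal vertex cover of $\Gamma$.

Let $xy$ be an edge of $\Gamma$ with $x\in P\setminus S'$. By (3), $x\in D$. The inner vertices of the corresponding path avoid $S$, so they stay in $D$. Hence $y\in D\cup S$. Since $y\in P'$, we have $y\notin U$ and, by (3), $y\notin D$. So $y\in S'$, and $S'$ is a vertex cover.

For minimality, let $v\in S'$. If $v\in P$, take a path from $v$ to $c$ whose other vertices lie in $C$. The first vertex of $W^+$ after $v$ lies in $C$, and thus in $P'\setminus S'$. If $v\in P'$, the same argument with $d$ and $D$ gives a vertex of $P\setminus S'$. In both cases, $v$ has a $\Gamma$-neighbour outside $S'$.

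The graph $\Gamma$ is determined by $W,U,c,d$, and $P$. There are polynomially many choices for the first four. Given these, $P$ is determined by a subset of $Y_W$ and a subset of $L_W$, which leaves $2^{O(i)}$ choices. Apply Claim A to all the resulting graphs. ◇

*Claim C. There is a small family $\mathcal R$ that includes all subsets of $R_s(B_u)$, for every node $u$.*

*Proof of Claim C.* Extend $\mathcal S$ by the empty set and by all subsets of those edges that have at most $s$ vertices. Let $R\subseteq R_s(B_u)$ and $B_u\subseteq W\in\mathcal W$. Then
$$R=(R\cap Y_W)\cup\bigcup_{g\in L_W}(R\cap g).$$
Given $W$, the first term has $2^{O(i)}$ possible values. So it suffices to show $R\cap g\in\mathcal S$ for all $g\in L_W$.

We may assume $R\cap g\ne\emptyset$, which implies $|g\cap B_u|\le s$. If $g\subseteq B_u$, then $|g|\le s$ and we are done. Otherwise, let $S$ be the first adhesion set on the path from $u$ to $u_g$. By (T3), $g\cap B_u\subseteq S$. Since $L_m(S)\subseteq L_s(B_u)$, we get $R\cap g\subseteq R_m(S)$, and Claim B applies. ◇

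We now define a family of subedges, in the spirit of the subedge functions used in [7]:
$$\mathcal P=E(H)\cup\{e\cap N(D): e\in E(H),\ R\in\mathcal R,\ D\text{ an }[e\cup R]\text{-component}\}.$$
This family is small.

*Claim D. If $L_s(B_x)=\{e\}$, then $e\cap B_x\in\mathcal P$.*

*Proof of Claim D.* We may assume $e\not\subseteq B_x$. Let $S$ be the first adhesion set on the path from $x$ to $u_e$. By (T3), $e\cap B_x=e\cap S$.

We have $L_m(S)\subseteq\{e\}$. Since $S$ is $m$-closed and $e\not\subseteq S$, in fact $L_m(S)=\emptyset$. By normality, two distinct $[S]$-components have neighbourhood exactly $S$. The edge $e$ misses at least one of them, say $D$.

The set $R=S\setminus e$ is a subset of $R_s(B_x)$, so $R\in\mathcal R$. The set $D$ is connected and disjoint from $e\cup R$, and $N(D)=S\subseteq e\cup R$. Hence $D$ is an $[e\cup R]$-component, and $e\cap N(D)=e\cap B_x$. ◇

Let $\mathcal B$ be the small family of all unions of one member of $\mathcal R$ with fewer than $2K$ members of $\mathcal P$.

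*Claim E. $H$ has a TD of width at most $w$ with all bags in $\mathcal B$.*

*Proof of Claim E.* Let $e\in L_s(B_u)$. By (T3), $e\in L_s(B_x)$ for all nodes $x$ on the path from $u$ to $u_e$. Let $x$ be the first node on this path, possibly $u$ itself, such that $L_s(B_x)=\{e\}$ or $x=u_e$. Put $\pi(u,e)=e\cap B_x$. This set contains $e\cap B_u$. It belongs to $\mathcal P$, either by Claim D or because it equals $e$. Define
$$B'_u=R_s(B_u)\cup\bigcup_{e\in L_s(B_u)}\pi(u,e).$$
Then $B'_u\in\mathcal B$ and $B_u\subseteq B'_u\subseteq\mathit{sat}_s(B_u)$.

Every node $y$ between $u$ and $x$ has $\pi(y,e)=\pi(u,e)\subseteq B_x$. So each vertex added at $u$ is added along a whole path to a node that already contained it. Hence $(T,(B'_u))$ is a TD.

If $|L_s(B_u)|\le1$, then $B'_u=B_u$. Otherwise, $\rho^*(B'_u)\le w$ by (ii). ◇

To finish, the algorithm goes through the values $w'\in\{\rho^*(B):B\in\mathcal B\}$ in increasing order. It applies Lemma 4.7 to $\{B\in\mathcal B:\rho^*(B)\le w'\}$ and returns the first TD found. By Claim E, this TD has width at most $w$. ∎

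*Proof of Theorem 4.1.* Apply Proposition 4.8 with $K=w=k$, $s=t_{h-1}$, and $m=2t_h$. If $\mathit{fhw}(H)\le k$, then (i) follows from Lemmas 4.4 and 4.3(1), and (ii) follows from Lemma 4.3(2). So we obtain a TD of width at most $k$ exactly when one exists.

Since $\log m=O(s\log s)$, the running time is $2^{O(s^2\log s)}n^{O(1)}$. For $h=1$, we have $s=t_0=O(i^2)$. For $h\ge2$, induction gives $t_j\le\exp_j(O(i^2\log i))$ for $1\le j\le h-1$. Both bounds follow. ∎

**Corollary 4.9.** *Let $k\ge1$ be rational.*

1. *For $k\le3$, Check(FHD, $k$) is solvable in quasi-polynomial time under the LogBIP.*
2. *For $k>3$, Check(FHD, $k$) is solvable in polynomial time for intersection width $O(\log^{(\lceil k\rceil-1)}n)$.*
3. *For every such $k$, Check(FHD, $k$) is solvable in polynomial time for intersection width $O(\log^*n)$.*

*Proof.* Substitute the bounds on $i$ into Theorem 4.1. For part 2, note that $i^2\log i=o(\log^{(h)}n)$. ∎

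## 5 Efficient Approximation and Optimization of FHW

The tower arose in Lemma 4.3, where the error term of Lemma 4.2 was removed. An approximation algorithm can keep that term.

**Theorem 5.1.** *Fix $K\ge1$. Given $H$ and $\epsilon\in(0,1]$, one can in time $2^{O(i/\epsilon)}n^{O(1)}$ either find an FHD of width at most $\mathit{fhw}(H)+\epsilon$ or correctly report that $\mathit{fhw}(H)>K$.*

*Proof.* Let $t=\lceil2(K+1)^2i/\epsilon\rceil$. Apply Proposition 4.8 with the constant $K+1$ and $s=m=2t$.

Suppose $\mathit{fhw}(H)\le K$, and let $w=\mathit{fhw}(H)+\epsilon$. Condition (i) follows by applying Lemmas 4.2 and 4.4 to an optimal TD. Condition (ii) is trivial because $s=m$. So the algorithm returns a TD of width at most $w$.

We output the returned TD if its width is at most $K+\epsilon$. This meets the guarantee also when $\mathit{fhw}(H)>K$. In all other cases we report $\mathit{fhw}(H)>K$. ∎

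For fixed $\epsilon$, this running time is polynomial under the LogBIP. Our last theorem determines when approximation is needed under the BIP.

**Theorem 5.2.**

1. *For fixed $K<3$, the problem $K$-Bounded-FHW-Optimization can be solved exactly in time $n^{O(i)}$.*
2. *For fixed $K\ge3$, it is NP-hard on hypergraphs of intersection width 1. On these hypergraphs it has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*Proof.* For part 1, apply Proposition 4.8 with
$$s=\Big\lceil\frac{2K^2i}{3-K}\Big\rceil+6i,\qquad m=\max\{s,|V(H)|\}.$$
The running time is $m^{O(s)}n^{O(1)}=n^{O(i)}$. Suppose $w=\mathit{fhw}(H)\le K$. Every set is $m$-closed, so (i) holds.

For (ii), let $\rho^*(B)\le w$ and $|L_s(B)|\ge2$. Lemma 4.2 gives $|L_s(B)|+\rho^*(R_s(B))<3$. Hence $L_s(B)$ consists of two edges $e,f$, and $R_s(B)=\emptyset$. In particular, $\rho^*(\mathit{sat}_s(B))\le2$.

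Choose $2i$ vertices from each of $(B\cap e)\setminus f$ and $(B\cap f)\setminus e$, and give each weight $1/(2i)$. Every edge contains at most $2i$ of these vertices, so this is a fractional independent set. Thus $2\le\rho^*(B)\le w$, which proves (ii). If no TD of width at most $K$ is returned, we report $\mathit{fhw}(H)>K$.

For part 2, use the construction of Section 3 with $h=2$, where $G_0$ is a single vertex with a singleton edge. Then $\mathit{iwidth}(H)=1$ and $\mathit{fhw}(H)\le3$. We have $\rho_0=\delta=1$, so Lemma 3.2 shows that it is NP-hard to distinguish
$$\mathit{fhw}(H)\le3-\frac1s\qquad\text{from}\qquad\mathit{fhw}(H)\ge3-\frac1{s+1}.$$
An approximation with relative error $1/(4s(s+1))$ would distinguish these cases, and $s\le n$. ∎

## 6 Conclusion and Future Work

GHDs and FHDs are both tractable under constant intersections, but they react very differently when the intersections grow. For GHDs of any fixed width, a single exponential in the intersection width suffices [7]. For FHDs of fixed rational width $k>3$, a tower of height $\lceil k\rceil-2$ is sufficient and, under the ETH, necessary. A fixed additive error brings the dependence back to a single exponential.

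Three questions remain open here. (i) For $k>3$, the argument at the top of the tower lies between order $i$ and order $i^2\log i$, assuming the ETH. What is its exact order? (ii) For $2\le k\le3$, can the quasi-polynomial bound under the LogBIP be made polynomial? (iii) Our lower bounds also apply to multi-intersections, but our algorithms use pairwise intersections. For fixed $k$ and $c\ge3$, is Check(FHD, $k$) fixed-parameter tractable in the largest size of an intersection of $c$ distinct edges?

## References

[1] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM J. Algebraic Discrete Methods* 8, 1987.

[2] V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: grouping the minimal separators. *SIAM J. Comput.* 31, 2001.

[3] J. F. Buss and J. Goldsmith. Nondeterminism within P. *SIAM J. Comput.* 22, 1993.

[4] F. R. K. Chung, Z. Füredi, M. R. Garey, and R. L. Graham. On the fractional covering number of hypergraphs. *SIAM J. Discrete Math.* 1, 1988.

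[5] P. Damaschke. Parameterized enumeration, transversals, and imperfect phylogeny reconstruction. *Theor. Comput. Sci.* 351, 2006.

[6] W. Fischl, G. Gottlob, D. M. Longo, and R. Pichler. HyperBench: a benchmark and tool for hypergraphs and empirical findings. *PODS*, 2019.

[7] W. Fischl, G. Gottlob, and R. Pichler. General and fractional hypertree decompositions: hard and easy cases. *PODS*, 2018. Numbering follows the full version, arXiv:1611.01090.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] G. Gottlob, M. Lanzinger, R. Pichler, and I. Razgon. Complexity analysis of generalized and fractional hypertree decompositions. *J. ACM* 68(5), 2021.

[10] G. Gottlob, M. Lanzinger, R. Pichler, and I. Razgon. Fractional covers of hypergraphs with bounded multi-intersection. *MFCS*, 2020. arXiv:2007.01830.

[11] M. Grohe and D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11(1), 2014.

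[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

[13] V. Korchemna, D. Lokshtanov, S. Saurabh, V. Surianarayanan, and J. Xue. Efficient approximation of fractional hypertree width. *FOCS*, 2024. arXiv:2409.20172.

[14] M. Lanzinger and I. Razgon. FPT approximation of generalised hypertree width for bounded intersection hypergraphs. *STACS*, 2024. arXiv:2309.17049.

[15] M. Lanzinger, I. Razgon, and D. Unterberger. FPT parameterisations of fractional and generalised hypertree width. arXiv:2507.11080, 2025.

[16] D. Marx. Approximating fractional hypertree width. *ACM Trans. Algorithms* 6(2), 2010.
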